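# A necessary and sufficient condition in the Glivenko–Cantelli theorem for non-identically distributed random variables

Claude

*Autonomous unpublished manuscript*

For independent random variables in a separable metric space, we find a necessary and sufficient condition for the bounded-Lipschitz and Prohorov distances between the empirical measure and the average measure to tend to zero almost surely. The same criterion holds path by path under arbitrary dependence, when the laws are replaced by regular conditional laws given the past. For independent variables we also determine the mean bounded-Lipschitz distance up to a logarithmic factor, with universal constants.

*AMS Subj. Class.:* 60F15, 60B10, 60G42

*Keywords:* empirical measure, bounded-Lipschitz metric, Prohorov metric, strong law, martingale

## 1. The theorem

Throughout, $(S,d)$ is a separable metric space, $B(x,r)$ is a closed ball, and $d_1=\min(d,1)$, with $d_1(x,\emptyset)=1$. Consider $S$-valued random variables $X_1,X_2,\ldots$ adapted to a filtration $(\mathscr F_n)_{n\ge0}$. Assume that $X_n$ has a regular conditional distribution $P_n$ given $\mathscr F_{n-1}$; this is automatic if $S$ is complete. For independent variables we use the natural filtration, and $P_n$ is simply the law of $X_n$. Put
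$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \mu_n=\sum_{i=1}^nP_i,\qquad \bar P_n=\mu_n/n .$$
Write $Pf=\int f\,dP$ and $\|f\|_{\rm BL}=\|f\|_\infty+\|f\|_{\rm L}$, where $\|f\|_{\rm L}$ is the Lipschitz constant. We study
$$\beta_n=\beta(\mathbb P_n,\bar P_n)=\sup\{|\mathbb P_nf-\bar P_nf|:\|f\|_{\rm BL}\le1\}.$$
The Prohorov metric $\rho$ satisfies $\rho^2/4\le\beta\le2\rho$ [7, §§11.3, 11.6], so $\beta_n\to0$ if and only if $\rho(\mathbb P_n,\bar P_n)\to0$.

For i.i.d. variables, $\beta_n\to0$ a.s. by the theorems of Fortet and Mourier [8] and Varadarajan [14]. Wellner [16, Th. 1] proved the same for independent variables with $\{\bar P_n\}$ tight; see [10, §4.1] for related results in transport metrics. He showed that tightness is not necessary but cannot simply be omitted, and suggested that an exact condition would involve a kind of degeneracy at infinity.

For dependent variables, Berti, Pratelli and Rigo [3] study distributional limits of $\sqrt n(\mathbb P_n-\bar P_n)$. Rakhlin, Sridharan and Tewari [11] characterize the function classes on which the uniform martingale law of large numbers holds for *every* process. By Wellner's third example, the bounded-Lipschitz ball is not such a class even when $S=\mathbb R$. We know of no earlier necessary and sufficient condition for a given sequence, even an independent one.

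Our condition involves the *spread* of $P_i$ and the set of points near which little mass has accumulated by time $i$:
$$s_i=\iint d_1(x,y)\,P_i(dx)P_i(dy),\qquad L_i(r,M)=\{x:\mu_i(B(x,r))\le M\}.$$

**Theorem 1.** *With probability one, the following statements are either all true or all false.*

(a) *$\beta(\mathbb P_n,\bar P_n)\to0$; equivalently, $\rho(\mathbb P_n,\bar P_n)\to0$.*

(b) *There are finite sets $F_n\subset S$ with $|F_n|=o(n)$ such that*
$$\frac1n\sum_{i=1}^n s_i\int d_1(x,F_n)\,P_i(dx)\to0 .$$

(c) *For all $r,M>0$,*
$$\frac1n\sum_{i=1}^n s_i\,P_i(L_i(r,M))\to0 .$$

*In particular, for independent variables (b) and (c) are nonrandom, and each is necessary and sufficient for (a) to hold almost surely.*

Condition (b) says that, for most $i\le n$, either $P_i$ is nearly a point mass or $P_i$ is concentrated near one common set of $o(n)$ points. In the dependent case $F_n$ may depend on the whole path.

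Tightness implies (b). Indeed, it provides finite sets $E_k$ with $\int d_1(x,E_k)\bar P_n(dx)\le1/k$ for all $n$, and we may take $F_n=E_{k_n}$ with $k_n\to\infty$ slowly.

**Proof.** We use three tools. First, if $A$ is a Borel set of diameter at most $r$, then
$$\sum_{i=1}^nP_i(A\cap L_i(r,M))\le M\qquad\text{for all }n. \tag{1}$$
For if $k\le n$ is the last index such that $A$ meets $L_k(r,M)$, the sum is at most $\mu_k(A)\le M$.

Second, by Azuma's inequality [2], a sum of $n$ martingale differences bounded by $2$ exceeds $nu$, for $u>0$, with probability at most $e^{-nu^2/8}$. Consequently, for uniformly bounded adapted real variables $\xi_i$,
$$\sum_{i=1}^n\big(\xi_i-\mathbf E(\xi_i\mid\mathscr F_{i-1})\big)=o(n)\quad\text{a.s.} \tag{2}$$
We apply (2) to only countably many sequences.

Third, we construct nets that are known one step in advance. Fix an enumerated countable dense set $S_0\subset S$. Suppose that $t,a>0$ and that
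$$G_i\subset\{q\in S_0:\mu_i(B(q,t))>a\}$$
are random sets with $\{q\in G_i\}\in\mathscr F_{i-1}$ for each $q$. Start with the empty list $Z_0$. Obtain $Z_i$ from $Z_{i-1}$ by running through $G_i$ in order and appending each point whose distance from all points already listed exceeds $2t$. The list $Z_i$ is $\mathscr F_{i-1}$-measurable. The balls $B(z,t)$, $z\in Z_i$, are disjoint and have $\mu_i$-mass greater than $a$. Hence
$$|Z_i|\le i/a,\qquad G_i\subset\bigcup_{z\in Z_i}B(z,2t). \tag{3}$$

*(b) implies (c).* The sets $L_i(r,M)$ decrease as $i$ or $r$ increases, so we may assume $r\le1$. Applying (1) to the balls $B(z,r/2)$, $z\in F_n$, gives
$$\sum_{i\le n}s_iP_i(L_i(r,M))\le M|F_n|+\frac2r\sum_{i\le n}s_i\int d_1(x,F_n)P_i(dx)=o(n).$$

*(c) implies (b).* Let $F_{n,k}$ be a maximal subset of $S\setminus L_n(1/k,k)$ whose points are more than $2/k$ apart. The balls of radius $1/k$ about these points are disjoint, so $|F_{n,k}|\le n/k$. By maximality, for $i\le n$,
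$$\int d_1(x,F_{n,k})P_i(dx)\le 2/k+P_i(L_i(1/k,k)).$$
Take $F_n=F_{n,k_n}$ with $k_n\to\infty$ sufficiently slowly.

*(c) implies (a).* Fix an integer $k\ge1$, and put $r=1/k$ and $L_i=L_i(r,k)$. Construct the nets with $t=2r$, $a=k$ and $G_i=\{q\in S_0:\mu_i(B(q,2r))>k\}$. If $x\notin L_i$, every point of $S_0\cap B(x,r)$ belongs to $G_i$, so $d(x,Z_i)\le5r$.

Let $\kappa_i(x)$ be the position in $Z_i$ of the first point within $5r$ of $x$, and let $\kappa_i(x)=0$ if there is none. For $v\in[-1,1]^{\lfloor n/k\rfloor}$, with $v_0=0$, set
$$T_n(v)=\sum_{i\le n}1\{s_i>r\}\Big(v_{\kappa_i(X_i)}-\int v_{\kappa_i(x)}P_i(dx)\Big).$$
For fixed $v$ the summands are martingale differences bounded by $2$. Since $T_n$ is linear, its maximum is attained at a vertex of the cube. Therefore
$$\mathbf P\{\max_vT_n(v)>3n/\sqrt k\}\le2^{n/k}e^{-9n/(8k)},$$
which is summable in $n$.

Given $f$ with $\|f\|_{\rm BL}\le1$, let $v_l$ be the value of $f$ at the $l$th point of $Z_n$, and let $v_l=0$ for $l>|Z_n|$. Then $|f(x)-v_{\kappa_i(x)}|\le5r+1_{L_i}(x)$ for $i\le n$. Also $|f(x)-f(y)|\le2d_1(x,y)$. It follows that
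$$n\beta_n\le\max_vT_n(v)+10rn+\sum_{i\le n,\ s_i>r}\big(1_{L_i}(X_i)+P_i(L_i)\big)+2\sum_{i\le n,\ s_i\le r}\int d_1(X_i,y)P_i(dy).$$
The last integral has conditional mean $s_i$. By (2), the last two terms are almost surely at most
$$\frac2r\sum_{i\le n}s_iP_i(L_i)+2rn+o(n).$$
Thus $\limsup\beta_n\le3/\sqrt k+12/k$ almost surely on (c). Let $k\to\infty$.

*(a) implies (c).* The plan is to bound a convex function of local discrepancies above by a multiple of $n\beta_n$, and to bound its drift below by conditional variances.

Fix positive rationals $r\le1$, $M$ and $t\le r/10$. Put $L_i=L_i(r,M)$ and $L_i'=L_i(t/2,t)$. The function $\min\{t/4,d(\cdot,\{X_1,\ldots,X_n\})\}$ vanishes on the sample and has BL norm at most $2$. So the complement of $\bigcup_{j\le n}B(X_j,t/4)$ has $\mu_n$-mass at most $8n\beta_n/t$. Applying (1) to these $n$ balls, we get
$$\sum_{i\le n}P_i(L_i')\le tn+8n\beta_n/t. \tag{4}$$

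Now construct the nets with this $t$, with $a=t$, and with
$$G_i=\{q\in S_0:\mu_i(B(q,t))>t,\ \mu_i(B(q,9t))\le M\}.$$
If $x\in L_i\setminus L_i'$, every point of $S_0\cap B(x,t/2)$ lies in $G_i$. By (3),
$$L_i\setminus L_i'\subset\bigcup_{z\in Z_i}B(z,3t). \tag{5}$$

No point belongs to more than $C=M/t$ of the balls $B(z,4t)$, $z\in Z_n$. To see this, consider the centres of those balls that contain a given point. Let $z^*$ be the last one listed, say at step $i$. The corresponding balls $B(z,t)$ are disjoint and each has $\mu_i$-mass greater than $t$. They all lie in $B(z^*,9t)$, whose $\mu_i$-mass is at most $M$.

Define
$$\phi_z(x)=\min\{1,(4-d(x,z)/t)^+\},\qquad D_n(z)=\sum_{i\le n}\big(\phi_z(X_i)-P_i\phi_z\big).$$
By the overlap bound, $\|\sum_{z\in Z_n}\pm\phi_z\|_{\rm BL}\le C+2C/t\le3C/t$ for every choice of signs. Hence
$$\sum_{z\in Z_n}|D_n(z)|\le3Cn\beta_n/t. \tag{6}$$

Let $\psi(u)=\sqrt{1+u^2}-1$, and put
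$$\Delta_i=\sum_{z\in Z_i}\big[\psi(D_i(z))-\psi(D_{i-1}(z))\big].$$
Since $\psi$ is 1-Lipschitz, $|\Delta_i|\le2C$. Since $0\le\psi(u)\le|u|$, telescoping for each $z$ shows that $\sum_{i\le n}\Delta_i$ is at most the left side of (6).

Write $\sigma_i^2(z)$ for the variance of $\phi_z$ under $P_i$. We have $\psi''(u)\ge(1+|u|)^{-3}$ and $|D_i(z)-D_{i-1}(z)|\le1$. As $Z_i$ is $\mathscr F_{i-1}$-measurable, Taylor's formula gives
$$\mathbf E(\Delta_i\mid\mathscr F_{i-1})\ge\frac12\sum_{z\in Z_i}\frac{\sigma_i^2(z)}{(2+|D_{i-1}(z)|)^3}.$$
By (2) and (6), almost surely on (a),
$$\sum_{i\le n}\sum_{z\in Z_i}\frac{\sigma_i^2(z)}{(2+|D_{i-1}(z)|)^3}=o(n). \tag{7}$$

The function $\phi_z$ equals $1$ on $B(z,3t)$ and $0$ off $B(z,4t)$, so
$$\sigma_i^2(z)\ge P_i(B(z,3t))\,P_i(B(z,4t)^c).$$
The triangle inequality gives $s_i\le2\int d_1(z,y)P_i(dy)\le8t+2P_i(B(z,4t)^c)$. Therefore
$$(s_i-8t)^+P_i(B(z,3t))\le2\sigma_i^2(z). \tag{8}$$
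Moreover, by (5) and $s_i\le1$,
$$s_iP_i(L_i)\le8t+P_i(L_i')+\sum_{z\in Z_i}(s_i-8t)^+P_i(L_i\cap B(z,3t)). \tag{9}$$

Sum (9) over $i\le n$. Fix $K>0$, and call $z\in Z_n$ *crowded* if $\sum_{i\le n}(\phi_z(X_i)+P_i\phi_z)>K$. By the overlap bound there are at most $2Cn/K$ crowded points. Each contributes at most $M$ in total, by (1), since $6t\le r$.

Every other $z\in Z_n$ satisfies $|D_{i-1}(z)|\le K$ for all $i\le n$. By (7) and (8), these points together contribute $o(n)$. Using (4), we conclude that almost surely on (a),
$$\limsup_n\frac1n\sum_{i\le n}s_iP_i(L_i)\le9t+2CM/K .$$
Let $K\to\infty$ and then $t\downarrow0$. This proves (c) for rational $r\le1$ and $M$, and monotonicity gives the remaining cases. ∎

One consequence is a test that uses only the observed path. Let $N_n(r)$ be the least number of sets of diameter at most $r$ into which $\{X_1,\ldots,X_n\}$ can be split.

**Corollary.** *Almost surely, if $N_n(r)=o(n)$ for every $r>0$, then $\beta_n\to0$. The converse holds almost surely on $\{\liminf s_n>0\}$.*

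**Proof.** For rational $r>0$, let $V_i=S\setminus\bigcup_{j<i}B(X_j,r)$. The points $X_i$ with $X_i\in V_i$ are more than $r$ apart, so $\sum_{i\le n}1_{V_i}(X_i)\le N_n(r)$. By (2), $\sum_{i\le n}P_i(V_i)\le N_n(r)+o(n)$. The set $\bigcup_{j\le n}B(X_j,r)$ is a union of $N_n(r)$ closed sets of diameter at most $3r$. Thus (1) gives
$$\sum_{i\le n}P_i(L_i(3r,M))\le(M+1)N_n(r)+o(n),$$
and (c) follows.

Conversely, (b) and $\liminf s_n>0$ give $\bar P_nd_1(\cdot,F_n)\to0$. By (a), also $\mathbb P_nd_1(\cdot,F_n)\to0$. So all but $o(n)$ of $X_1,\ldots,X_n$ lie within $r/2$ of $F_n$, and $N_n(r)\le|F_n|+o(n)$. ∎

## 2. The rate of convergence

In this section the $X_i$ are independent, and $(X_i')$ is an independent copy of $(X_i)$.

In the i.i.d. case, multiscale upper bounds go back to Dudley [6]; see also Weed and Bach [15]. Still in that case, Boedihardjo [5] determines the mean Wasserstein error up to a polylogarithmic factor in terms of quantization errors. Bobkov and Ledoux [4] give distribution-free upper bounds for differing laws on a cube. A two-sided estimate for differing laws must also detect degeneracy. We therefore count, at scale $r$, only the mass that moves by more than $r$ on resampling:
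$$\nu_{n,r}(A)=\sum_{i=1}^n\mathbf P\{X_i\in A,\ d(X_i,X_i')>r\}.$$
Put
$$H_n(r)=\frac1n\int\frac{\nu_{n,r}(dx)}{\sqrt{1+\nu_{n,r}(B(x,r))}},\qquad\theta_n=\sup_{0<r<1}rH_n(r).$$

**Theorem 2.** *If $X_1,\ldots,X_n$ are independent, then*
$$\frac{\theta_n}{192}\le\mathbf E\beta_n\le8000\int_0^1H_n(r)\,dr\le8000\,\theta_n\log\frac e{\theta_n},$$
*where the last expression is $0$ if $\theta_n=0$. If $d$ is an ultrametric, then also $\mathbf E\beta_n\ge\frac1{12}\int_0^1H_n(r)\,dr$.*

The proof uses the standard devices of symmetrization, signed bump functions and chaining. Two lemmas allow them to be applied with no assumption on the dimension of $S$.

For a finite sum $\lambda$ of unit masses, define
$$h(\lambda,r)=\int\frac{\lambda(dx)}{\sqrt{\lambda(B(x,r))}},\qquad g(\lambda,r)=\min_{\mathscr A}\sum_{A\in\mathscr A}\sqrt{\lambda(A)},\qquad p(\lambda,r)=\max_Z\sum_{z\in Z}\sqrt{\lambda(B(z,r))}.$$
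Here $\mathscr A$ ranges over partitions of the support of $\lambda$ into sets of diameter at most $r$, and $Z$ over subsets of the support whose points are more than $4r$ apart.

**Lemma 1.** *We have $h\le g$, $p\le g$, and $g(\lambda,8r)^2\le h(\lambda,r)\,p(\lambda,r)$.*

**Proof.** If $x\in A\in\mathscr A$, then $\lambda(B(x,r))\ge\lambda(A)$, which gives $h\le g$. Each $A\in\mathscr A$ meets at most one ball $B(z,r)$ with $z\in Z$, so subadditivity of the square root gives $p\le g$.

For the last inequality choose $z_1,z_2,\ldots$ in turn, for as long as possible. Take $z_l$ to maximize $\lambda(B(z,r))$ among support points more than $4r$ from all earlier choices, and call this maximum $b_l$. Let $A_l$ consist of the support points within $4r$ of $z_l$ but of no earlier choice. These sets partition the support and have diameter at most $8r$. Also $\lambda(B(x,r))\le b_l$ on $A_l$. Hence
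$$\Big(\sum_l\sqrt{\lambda(A_l)}\Big)^2\le\sum_l\frac{\lambda(A_l)}{\sqrt{b_l}}\cdot\sum_l\sqrt{b_l}\le h(\lambda,r)\,p(\lambda,r).\qquad∎$$

Let $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)$ be independent fair signs.

**Lemma 2.** *Let $U\subset\mathbb R^n$ be spanned by $u_1,\ldots,u_m$, where $u_a$ has $k_a$ nonzero coordinates. Then*
$$\mathbf E\sup\{\langle\varepsilon,u\rangle:u\in U,\ \|u\|_\infty\le1\}\le b:=\sum_a\sqrt{k_a}.$$

**Proof.** Discard zero vectors, and coordinates on which all the $u_a$ vanish. Put $w_i=\min\{\sqrt{k_a}:u_a(i)\ne0\}$. Then $\sum_i1/w_i\le\sum_ak_a/\sqrt{k_a}=b$. Let $\Pi$ be the orthogonal projection onto $\{(u(i)/\sqrt{w_i})_i:u\in U\}$. For $u\in U$ with $\|u\|_\infty\le1$, the Cauchy–Schwarz inequality gives
$$\langle\varepsilon,u\rangle\le\sqrt b\,\big\|\Pi(\sqrt{w_i}\,\varepsilon_i)_i\big\|_2 .$$
The mean square of the norm on the right is
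$$\sum_iw_i\Pi_{ii}=\int_0^\infty\sum_{i:\,w_i>t}\Pi_{ii}\,dt.$$
Every $u_a$ with $\sqrt{k_a}\le t$ vanishes on $\{i:w_i>t\}$. So the principal submatrix of $\Pi$ on these coordinates has rank at most $\#\{a:\sqrt{k_a}>t\}$. Its eigenvalues lie in $[0,1]$, so its trace obeys the same bound. The integral is therefore at most $b$. ∎

**Proof of Theorem 2.** Let $W_n$ be the supremum of $\mathbb P_nf-\bar P_nf$ over functions that are 1-Lipschitz for $d_1$. After subtracting a constant, such a function has BL norm at most $3/2$. Conversely, a function of BL norm at most $1$ is 2-Lipschitz for $d_1$. Thus
$$\tfrac23W_n\le\beta_n\le2W_n. \tag{10}$$
Replace $d$ by $d_1$ from now on; this does not change $H_n(r)$ for $r<1$. Put $\ell_i=d(X_i,X_i')$ and
$$a(f)=(f(X_i)-f(X_i'))_{i\le n},\qquad R=\mathbf E_\varepsilon\sup_{\|f\|_{\rm L}\le1}\langle\varepsilon,a(f)\rangle .$$
Jensen's inequality, the symmetry of each pair $(X_i,X_i')$, and the triangle inequality give
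$$n\mathbf EW_n\le\mathbf ER\le2n\mathbf EW_n. \tag{11}$$

Let $\lambda_r=\sum_{i:\ell_i>r}(\delta_{X_i}+\delta_{X_i'})$, and write $h(r)=h(\lambda_r,r)$ and $g(r)=g(\lambda_r,r)$. The function $g$ is nonincreasing, is at most $2n$, and vanishes for $r\ge1$. We first show that
$$\sqrt2\,nH_n(r)\le\mathbf Eh(r)\le2\sqrt3\,nH_n(r),\qquad 0<r<1. \tag{12}$$

Let $Y_i(x)$ be the contribution to $\lambda_r(B(x,r))$ of all pairs other than the $i$th. By symmetry and independence,
$$\mathbf Eh(r)=2\sum_i\int\mathbf E(1+Y_i(x))^{-1/2}\,\mathbf P\{X_i\in dx,\ \ell_i>r\}.$$
Put $b=\nu_{n,r}(B(x,r))$. Since $\mathbf EY_i(x)\le2b$, Jensen's inequality gives the lower bound in (12). On the other hand, $Y_i(x)$ dominates
$$Y=\sum_{j\ne i}1\{\ell_j>r,\ X_j\in B(x,r)\},$$
a sum of independent indicators with mean $m\ge b-1$. We have
$$\mathbf E\frac1{1+Y}=\int_0^1\mathbf Eu^Y\,du\le\int_0^1e^{-m(1-u)}du\le\min(1,1/m)\le\frac3{1+b}.$$
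The Cauchy–Schwarz inequality now gives the upper bound in (12).

*Lower bound.* Fix the sample and $r<1$, and let $0<t\le r/8$. Choose $Z$ attaining $p(\lambda_r,t)$, and let $f_z=(2t-d(\cdot,z))^+$. Every sum $\sum_{z\in Z}\pm f_z$ is 1-Lipschitz. Indeed, the supports are disjoint, and if $f_z(x)>0$ and $f_{z'}(y)>0$ with $z\ne z'$, then
$$f_z(x)+f_{z'}(y)=4t-d(x,z)-d(y,z')\le d(x,y).$$
A pair with $\ell_i>r$ and one end in $B(z,t)$ has its other end outside $B(z,2t)$. Hence at least $\lambda_r(B(z,t))$ coordinates of $a(f_z)$ have modulus at least $t$. Khinchin's inequality $\mathbf E|\langle\varepsilon,a\rangle|\ge\|a\|_2/\sqrt2$ [13] yields
$$R\ge\sum_{z\in Z}\mathbf E_\varepsilon|\langle\varepsilon,a(f_z)\rangle|\ge t\,p(\lambda_r,t)/\sqrt2 .$$

Let $\Gamma=\sup_{0<t\le r}t\,g(\lambda_r,t)$, which is finite. By Lemma 1, for $t\le r/8$,
$$\big(8t\,g(\lambda_r,8t)\big)^2\le64\cdot t\,h(\lambda_r,t)\cdot t\,p(\lambda_r,t)\le64\sqrt2\,\Gamma R .$$
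Taking the supremum over $t$ gives $rh(r)\le\Gamma\le64\sqrt2R$. With (10)–(12), this proves $\mathbf E\beta_n\ge rH_n(r)/192$.

*Upper bound.* Let $r_j=2^{-j}$ for $j\ge0$. Choose a partition $\mathscr A_j$ attaining $g(r_j)$ and a point $x_A$ in each of its sets. Define
$$u_{j,A}=\Big(1\{\ell_i>r_j\}\big(1_A(X_i)-1_A(X_i')\big)\Big)_{i\le n},\qquad a_j(f)=\sum_{A\in\mathscr A_j}f(x_A)\,u_{j,A}.$$
Then $a_0(f)=0$, and $u_{j,A}$ has at most $\lambda_{r_j}(A)$ nonzero coordinates. If $\|f\|_{\rm L}\le1$, then $\|a_j(f)-a(f)\|_\infty\le2r_j$. So $a(f)=\sum_{j\ge1}(a_j(f)-a_{j-1}(f))$, and the $j$th term has sup norm at most $6r_j$. Apply Lemma 2 to that term, using the vectors of levels $j$ and $j-1$:
$$R\le\sum_{j\ge1}6r_j\big(g(r_j)+g(r_{j-1})\big)=9\sum_{j\ge1}r_jg(r_j)\le18\int_0^1g .$$
Since $\lambda_{8r}\le\lambda_r$, Lemma 1 gives $g(8r)\le\sqrt{h(r)g(r)}$. Therefore
$$\int_0^1g=8\int_0^1g(8r)\,dr\le8\Big(\int_0^1h\Big)^{1/2}\Big(\int_0^1g\Big)^{1/2}.$$
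Thus $R\le1152\int_0^1h$, and (10)–(12) give $\mathbf E\beta_n\le8000\int_0^1H_n$. The last inequality in the theorem follows from $H_n(r)\le\min(1,\theta_n/r)$.

*Ultrametric spaces.* Here the distinct closed balls $A$ of radius $r_j$ partition $S$ into sets of diameter at most $r_j$. Every function $f=\frac14\sum_{j\ge1}r_j\sum_A\pm1_A$ is 1-Lipschitz, since only levels with $r_j<d(x,y)$ contribute to $f(x)-f(y)$. The vector $a(1_A)$ has exactly $\lambda_{r_j}(A)$ nonzero coordinates. Khinchin's inequality gives
$$4\sqrt2\,R\ge\sum_{j\ge1}r_jg(r_j)\ge\int_0^1g\ge\int_0^1h,$$
and (10)–(12) complete the proof. ∎

Changing one observation changes $\beta_n$ by at most $2/n$. McDiarmid's inequality [9] therefore gives $\mathbf P\{|\beta_n-\mathbf E\beta_n|>u\}\le2e^{-nu^2/2}$. So almost surely $|\beta_n-\mathbf E\beta_n|\le2\sqrt{(\log n)/n}$ for all large $n$.

For independent variables, then, convergence of $\beta_n$ to zero almost surely, in probability and in mean are equivalent. By Theorem 2 and dominated convergence, they occur exactly when $H_n(r)\to0$ for every $r\in(0,1)$. This argument applies equally to triangular arrays whose entries are independent within each row.

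## 3. Remarks and examples

Theorem 1 accounts for the three examples in [16]. In the first, $S$ is totally bounded, so the integrals in (b) can be made uniformly small. In the second, all $s_i$ vanish. In the third, $s_i=1/3$ and $L_i(1,2)=\mathbb R$ for every $i$, so (c) fails.

In Example 1 below all the mass escapes to infinity, and Theorem 2 gives the exact order of $\mathbf E\beta_n$. Example 2 is dependent. Example 3 shows that the logarithm in Theorem 2 cannot be removed, and that the order of $H_n$ does not determine the order of $\mathbf E\beta_n$.

**Example 1.** Let the $X_i$ be independent and uniform on $(i^\gamma,i^\gamma+i^{-\alpha})\subset\mathbb R$, where $0<\gamma\le1$ and $0\le\alpha<1$. Then, with constants depending on $\alpha$ and $\gamma$,
$$\mathbf E\beta_n\asymp\min\{n^{-\alpha},\,n^{-(1+\alpha-\gamma)/2}\}.$$

For the upper bound, only indices $i\le k=\min(n,r^{-1/\alpha})$ contribute to $\nu_{n,r}$, where $k=n$ if $\alpha=0$. This measure is carried by at most $2k^\gamma/r$ disjoint intervals $A$ of length at most $r$. Each contributes at most $\nu_{n,r}(A)^{1/2}$ to $nH_n(r)$. Hence $nH_n(r)\le\min\{k,(2k^{1+\gamma}/r)^{1/2}\}$, and we integrate each of these two bounds over $0<r<1$.

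For the lower bound take $r=n^{-\alpha}/4$. The measure $\nu_{n,r}$ gives mass at least $9n/32$ to $[(n/2)^\gamma,\infty)$. A ball of radius $r$ centred there meets $O(1+n^{1-\gamma-\alpha})$ of the supports of $P_1,\ldots,P_n$. So $\theta_n\ge cn^{-\alpha}(1+n^{1-\gamma-\alpha})^{-1/2}$, as required.

In particular, $\beta_n\to0$ a.s. unless $\gamma=1$ and $\alpha=0$.

**Example 2.** Let $X_n$ be a random walk on $\mathbb Z^k$ whose step law is not a point mass. Here $P_n$ is the step law translated by $X_{n-1}$, so $s_n$ is a positive constant. For $r<1$, $N_n(r)$ is the number of sites visited. By the Kesten–Spitzer–Whitman theorem [12, §4], $N_n(r)/n$ converges a.s. to the probability of never returning to the starting point. The Corollary shows that $\beta_n\to0$ with probability one if the walk is recurrent, and with probability zero if it is transient.

**Example 3.** Let $S=\{1,2,3,4\}^{\mathbb N}$, with $d(x,y)=2^{-m}$ when the longest common initial segment of $x$ and $y$ has length $m$. For i.i.d. uniform variables, $H_n(r)\asymp(1+nr^2)^{-1/2}$ on $(0,1)$. Thus $\theta_n\asymp n^{-1/2}$, whereas the ultrametric part of Theorem 2 gives $\mathbf E\beta_n\asymp n^{-1/2}\log n$.

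The uniform law on the square $[0,2]^2$ has $H_n$ of the same order. There, however, $\mathbf E\beta_n\asymp\sqrt{(\log n)/n}$ by the matching theorem of Ajtai, Komlós and Tusnády [1].
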